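# Learning to Filter with Unknown Nondeterministic Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an agent that tracks a partially observable world without knowing what its actions do, or which of them are deterministic. An adversary chooses their outcomes. Exact filtering of action models says nothing here, because no observation refutes the model in which anything can happen. We require instead that the agent seldom make a false claim, and seldom miss a deduction that the true model would allow.

Consider a fluent that evolves independently of the others under $m$ always-executable actions, and is observed at least once every $k\ge2$ actions. With unlimited computation, $\Theta(m/\varepsilon^2)$ observations are necessary and sufficient for error rate $\varepsilon$, provided that $\varepsilon\le 1/4$ is not below the order of $m^{1-k}$. For fixed $k$ and $\varepsilon$, we give a polynomial-time algorithm that needs $O(m^{k/2}\log m)$ observations. More generally, time $m^{O(\ell)}$ per step suffices with $O(m(m/\ell)^{k/2-1}\log m)$ observations, for any $1\le\ell\le m$. For $k\ge3$ and small constant $\varepsilon$, the exponents on this curve are optimal under a standard hypothesis on refuting random $k$-SAT. The algorithm extends to probabilistic effects, and to conditional effects with known dependencies when the whole state is seen periodically.

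## 1 Introduction

An agent that returns to a room and finds the light changed has to decide which of its recent actions was responsible. If actions are deterministic, a surprise eliminates some explanations for good. If they are not, any action may have changed the light this time and may leave it alone next time. An action can also behave well for a long period and then stop doing so.

Amir [2] formulated *simultaneous learning and filtering* (SLAF) for possibly nondeterministic actions, as the task of maintaining all pairs of a state and a transition relation that fit the observations. His algorithms treat deterministic actions. For always-executable STRIPS actions they keep a formula of size $O(m^{k+1})$ per fluent, when there are $m$ actions and the fluent is observed every $k$ steps. A footnote of [2] leaves open how the absence of a causal rule could be observed when actions are nondeterministic.

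That absence can never be established conclusively, and a causal rule can never be confirmed. The model that allows every outcome survives every observation, so the exact solution of SLAF entails nothing about the state after an action. We show that the agent can nevertheless do almost as well as an *informed agent* who knows the true model. Before each observation our learner predicts the value or says that it does not know. It errs if it predicts the wrong value, or if it pleads ignorance when the informed agent knows the value. It is never told about errors of the second kind.

We measure the *learning time*, the number of observations after which the fraction of errors stays below $\varepsilon$. The table gives our results for one independently evolving fluent that is observed at least once every $k\ge2$ actions. In its last two rows $k$ and $\varepsilon$ are fixed.

| Time per step | Learning time | Lower bound |
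|---|---|---|
| unlimited | $O(m/\varepsilon^2)$ | matching and unconditional, in the range of $\varepsilon$ given in Theorem 4 |
| polynomial | $O(m^{k/2}\log m)$ | same exponent, for $k\ge3$ and $\varepsilon\le2^{-k-5}$, under Hypothesis 15 |
| $m^{O(m^\gamma)}$, $0<\gamma<1$ | $O(m^{1+(1-\gamma)(k/2-1)}\log m)$ | same exponent, under the same conditions |

Thus infrequent observation does not make the information requirement more than linear in $m$. Its main cost is computational, and the exponent for efficient learners is $k/2$. Our efficient learners are deterministic, and their time and space per step do not grow with the length of the run. They assume nothing about the distribution of actions or outcomes.

The main technical step is an online algorithm for predicting products of $k$ unknown parameters (Theorem 5). Against an adaptive adversary, and for both odd and even $k$, it achieves the trade-off between time and data that is known for refuting random constraint satisfaction problems.

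Earlier work on partially observable action models assumes deterministic actions [3, 7, 13], sometimes with noisy observations [22]. Nondeterministic actions have been identified in the limit [6], and probabilistic rules have been learned [23], from fully observed states. We know of no earlier guarantee for adversarial outcomes with gaps between observations.

Our error criterion is related to reliable learning [18], apple tasting [16] and partial concepts [1]. Theorem 3 adapts the specialists algorithm of [12]. Computational obstacles for such problems were found in [19]. Our hardness proof follows the reductions from refutation in [9, 10, 25].

The efficient algorithm builds on two lines of work. Hazan, Kale and Shalev-Shwartz [15] treat online prediction of matrices, which corresponds to $k=2$, and we use their idea of bounding the diagonal of a matrix of weights. For larger $k$, the exponent $k/2$ and its subexponential extension are known in offline problems [4, 24, 26], including those with arbitrary index tuples and random signs [14, 17]. From that work we take Kikuchi matrices, the squaring step, and the decomposition of a hypergraph by co-degrees. Those algorithms see all the data at once. Our contribution is to carry out each of these steps sequentially, with no randomness in the data.

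## 2 Filtering with Nondeterministic Actions

A *model* $h$ consists of a transition relation $R\subseteq\mathcal S\times\mathcal A\times\mathcal S$ and a set of possible initial states. States are truth assignments to fluents, and an action may have several successors in a state.

A *run* is a sequence of rounds. In round $t$ the learner is told which actions were executed and is asked about a state formula $\varphi_t$. It answers $0$, $1$ or $?$. It then observes the truth value $y_t$ of $\varphi_t$, possibly with other facts about the state. A run is *consistent* with $h$ if some trajectory of $h$ produces it.

Ordinary filtering with $h$ gives a set of possible states at the moment of the question. The *informed answer* $\psi_t(h)$ is $y\in\{0,1\}$ if this set is nonempty and $\varphi_t$ has value $y$ throughout it. Otherwise it is $?$. On a run consistent with $h$ we have $\psi_t(h)\in\{y_t,?\}$.

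**Definition 1 (Errors and learning time).** *The learner makes a* false claim *if it answers $1-y_t$. It* misses a deduction *of $h$ if it answers $?$ while $\psi_t(h)\ne{?}$. Both are* errors.

*A learner for a class $\mathcal H$ has* learning time $T_0$ at rate $\varepsilon$ *if the following holds for every $h\in\mathcal H$, every run consistent with $h$, and every $T\ge T_0$: the expected number of errors in the first $T$ rounds is at most $\varepsilon T$.*

The expectation is over the learner's coins. For a deterministic learner the definition covers adversaries that adapt to its answers. Throughout, $0<\varepsilon<1$.

Our basic problem, $\mathcal N(m,k)$, has one fluent $f$ and $m$ actions. Each action assigns a nonempty set of possible next values to each current value of $f$. This gives nine possibilities per action, among them "$a$ **causes** $f$", "$a$ **causes** $\neg f$", "$a$ **keeps** $f$", and "$a$ **releases** $f$". The last allows either value. The initial value is observed, each round contains between $1$ and $k$ actions, and each question is about $f$.

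A domain with many fluents is a collection of such problems when its fluents evolve independently and its observations are literals. Our lower bounds use only actions that keep or release $f$.

**Example 2.** *Starting with the light off, the agent twice performs $a$ and then $b$. It finds the light on the first time and off the second time. So at least one of the two actions is nondeterministic.*

*It now repeatedly performs $a$ and then $c$, and the light never changes. If $a$ and $c$ keep the light, each answer $?$ is a missed deduction. If $a$ releases it, any prediction may turn out false. Both models remain possible indefinitely.*

With no limit on computation, every finite class can be learned, whatever the pattern of observations.

**Theorem 3.** *Every finite class $\mathcal H$ has a deterministic learner with learning time $16\ln|\mathcal H|/\varepsilon^2$ at rate $\varepsilon$. For $\mathcal N(m,k)$ this is at most $36m/\varepsilon^2$.*

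*Proof.* Let $\theta=\varepsilon/4$, and give each model weight $1$. Answer $y$ if the models with informed answer $y$ hold at least a $\theta$ fraction of the total weight, breaking ties arbitrarily. Answer $?$ if neither value qualifies. After seeing $y_t$, set the weight of each model with answer $1-y_t$ to zero. If the learner answered $?$, also multiply the weight of each model with answer $y_t$ by $1+\theta$.

Suppose that $T$ rounds contain $F$ false claims and $D$ missed deductions of a consistent model $h$. Then $h$ has weight $(1+\theta)^D$. A false claim multiplies the total weight by at most $1-\theta$. Any other round multiplies it by at most $1+\theta^2$. Hence

$$D\ln(1+\theta)+\theta F\le\ln|\mathcal H|+\theta^2T .$$

Since $\ln(1+\theta)\ge\theta/2$, we get $F+D\le 8\ln|\mathcal H|/\varepsilon+\varepsilon T/2$. This is at most $\varepsilon T$ for the stated $T$. For $\mathcal N(m,k)$ there are $9^m$ models. ∎

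For deterministic actions, majority voting makes $O(m)$ errors in total, so learning time is $O(m/\varepsilon)$. The same holds for nondeterministic actions when $k=1$, by recording the outcomes seen so far. Nondeterminism together with a single skipped observation changes the rate.

**Theorem 4.** *Let $k\ge2$ and $L=\lfloor1/(4\varepsilon)\rfloor$, and suppose that $1\le L\le\binom{\lfloor m/2\rfloor}{k-1}$. Every learner for $\mathcal N(m,k)$, randomized or not, has learning time greater than $\lfloor m/2\rfloor L^2$ at rate $\varepsilon$.*

*Proof.* Take two disjoint sets $A,B$ of $\lfloor m/2\rfloor$ actions. Choose $L$ distinct $(k-1)$-subsets of $B$ and call them *tags*. For each $a\in A$ and each tag, the run has a block of $L$ rounds. Every round of the block executes $a$ and the actions of the tag.

Independently for each block, choose a time $\tau$ that equals each of $1,\dots,L$ with probability $1/(2L)$ and is $\infty$ otherwise. The value of $f$ flips in round $\tau$ of the block and is unchanged in its other rounds.

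Choose a *true tag* uniformly and independently of these times. Its actions keep $f$, and the other actions of $B$ release $f$. An action $a\in A$ keeps $f$ if its block with the true tag has $\tau=\infty$, and otherwise releases $f$. Every round with a flip contains a releasing action, so the run is consistent with this model.

Fix round $j$ of a block. Consider the event that $\tau=j$, and the event that $\tau=\infty$ and the block's tag is the true one. These are disjoint, and each has probability $1/(2L)$. The learner's view before it answers has the same distribution under both.

Under the first event, predicting the unchanged value is an error. Under the second, every other answer is an error. So each round has error probability at least $1/(2L)\ge2\varepsilon$. By averaging, some fixed model and run give at least $2\varepsilon T$ expected errors in $T=\lfloor m/2\rfloor L^2$ rounds. ∎

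## 3 Predicting Products of Unknown Parameters

The learner of Theorem 3 keeps exponentially many weights. It uses them only to estimate whether a model gives a particular answer, and that event depends on at most $k$ actions. This section gives an efficient substitute for those estimates.

Fix $k\ge2$ and $N\ge2$, and write $[N]=\{1,\dots,N\}$. In round $t$ a *product predictor* receives a tuple $e_t\in[N]^k$, outputs a real number $x_t$, and then receives a *gain* $g_t\in[-1,1]$. For vectors $z^1,\dots,z^k\in[-1,1]^N$ and $Q\subseteq[k]$, put

$$z_Q(e)=\prod_{i\in Q}z^i(e(i)),\qquad z(e)=z_{[k]}(e).$$

The *regret* of the predictor is $\max_z\sum_tg_t\,(z(e_t)-x_t)$.

**Theorem 5 (Product prediction).** *Let $1\le\ell\le N$ be an integer, let $0<\delta<1$, and set*

$$T=\left\lceil3\,\delta^{-4}\,N(N/\ell)^{k/2-1}\ln N\right\rceil .$$

*There is a deterministic product predictor whose regret on every sequence of at most $T$ rounds is at most $4^k\delta T$. It uses time and space $(N^{k\ell}/\delta)^{O(1)}$.*

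For a fixed sequence, the expression inside the maximum is affine in each $z^i$. We may therefore assume that all entries of $z$ are $\pm1$. Throughout this section $p=\ell/N\le1$.

### 3.1 Predicting Quadratic Forms

For a matrix $A$, let $\kappa(A)=\sum_\sigma\big(\sum_{\sigma'}|A_{\sigma\sigma'}|\big)^2$. We use the Golden–Thompson inequality [5], which states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for real symmetric $X,Y$.

We also use the function $\phi(x)=\ln(1+x+x^2/2)$, applied to the eigenvalues of a symmetric matrix as in [8, 21]. For every real $x$,

$$\phi(x)\ \ge\ -\ln(1-x+x^2/2)\ \ge\ x-x^2/2, \tag{1}$$

because $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\ge1$.

```
PROCEDURE Matrix-Step(A)
A a symmetric d×d matrix. The symmetric matrix X and the diagonal
matrix Λ are initially 0 and persist between calls. W = exp(X − Λ).
1. While W[σ,σ] > 2 for some σ, add 1 to Λ[σ,σ].
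2. Output α = tr(WA), and receive g in [−1,1].
3. Add φ(ηgA) to X.
```
**Figure 1.** Predicting a quadratic form, with step size $\eta>0$.

**Lemma 6.** *For all inputs $A_t,g_t$ and every $v\in\{\pm1\}^d$, the outputs of Figure 1 satisfy*

$$\sum_tg_t\,(v^\top A_tv-\alpha_t)\ \le\ \frac{d\ln d}{\eta}+\frac{3\eta}{2}\sum_t\kappa(A_t).$$

*The total number of increments in Step 1 is at most $4d+4\sum_t\big(2\eta\sqrt{d\,\kappa(A_t)}+\eta^2\kappa(A_t)\big)$.*

*Proof.* Let $\Phi=\operatorname{tr}W+\operatorname{tr}\Lambda$. It is nonnegative and initially equals $d$. By Golden–Thompson, an increment in Step 1 changes $\Phi$ by at most $1-(1-1/e)W_{\sigma\sigma}<-1/4$.

After Step 1, all entries of the positive definite matrix $W$ have absolute value at most $2$. Writing $a_\sigma$ for the rows of $A$, we get

$$\operatorname{tr}(WA^2)=\sum_\sigma a_\sigma^\top Wa_\sigma\le2\kappa(A),\qquad|\alpha|\le2\sqrt{d\,\kappa(A)}.$$

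Since $e^{\phi(\eta gA)}=I+\eta gA+\eta^2g^2A^2/2$, Golden–Thompson shows that Step 3 increases $\Phi$ by at most $\eta g\alpha+\eta^2\kappa(A)$. This proves the bound on increments, and gives

$$\Phi-d\le\sum_t\big(\eta g_t\alpha_t+\eta^2\kappa(A_t)\big). \tag{2}$$

The largest eigenvalue of $X-\Lambda$ is at least $(v^\top Xv-\operatorname{tr}\Lambda)/d$. Using $e^x\ge d(1+x-\ln d)$, we obtain

$$\Phi-d\ge v^\top Xv-d\ln d. \tag{3}$$

Finally, (1) and $\|A_tv\|^2\le\kappa(A_t)$ imply

$$v^\top Xv\ge\sum_t\big(\eta g_t\,v^\top A_tv-\tfrac12\eta^2\kappa(A_t)\big).$$

Combine this with (2) and (3), and divide by $\eta$. ∎

The lemma does not require $\eta\|A_t\|\le1$. Our matrices will have some rows with very large sums, and only the total $\kappa$ needs to be controlled.

### 3.2 Grouping the Rounds

For $1\le j\le k$ define the capacity

$$b_j=\left\lceil\delta^{-2}\max\{1,p^{\,j-k/2}\}\right\rceil .$$

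Rounding increases the value by a factor of at most $2$. The choice of $T$ gives $Nb_1\le T$.

Consider sets $Q\subseteq[k]$ that contain $1$. Call $Q$ *heavy in round $t$* if more than $b_{|Q|}$ of the tuples $e_1,\dots,e_t$ agree with $e_t$ on $Q$. The set $\{1\}$ is always declared heavy. The *type* of round $t$ is a heavy set $Q$ of largest size, and its *key* is the pair $(Q,e_t|_Q)$.

We add the round to the latest group with this key. We open a new group if there is none, or if the latest one already has $b_{|Q|}$ members. All of this is done before $x_t$ is output.

**Lemma 7.** *Fix a type $Q$ with $|Q|=j$.*

1. *There are at most $2T/b_j$ groups of type $Q$.*
2. *For every $I\subseteq[k]\setminus Q$, at most $b_{j+|I|}$ members of one such group share any given values on $I$.*

*Proof.* If $Q=\{1\}$, there are at most $N\le T/b_1$ keys. Otherwise the pattern of each key in use occurs in more than $b_j$ rounds, so there are at most $T/b_j$ keys. Each key has at most one group that is not full, and there are at most $T/b_j$ full groups. This proves part 1.

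For $I=\emptyset$, part 2 is the capacity of a group. Otherwise take the latest of the members in question. The set $Q\cup I$ was not heavy in that round, and all those members agree on it. So there are at most $b_{j+|I|}$ of them. ∎

### 3.3 From Products to Quadratic Forms

Fix a type $Q$. Put $j=|Q|$, $U=[k]\setminus Q$ and $u=k-j$. For a round $t$ of this type, let $G_t$ be the set of earlier members of its group, and define

$$H_t(z)=z_U(e_t)\sum_{s\in G_t}g_s\,z_U(e_s).$$

The coefficients of this polynomial are known before $x_t$ is output. We now express it as a quadratic form in dimension $d=N^{\ell u}$.

**Lemma 8.** *There are a vector $v\in\{\pm1\}^d$, depending only on $z$ and $Q$, and symmetric matrices $A_t$, computable before $x_t$ is output, such that*

$$v^\top A_tv=d\,p^uH_t(z),\qquad\kappa(A_t)\le K:=2^k\delta^{-2}b_j\,d\,p^u .$$

*Proof.* For $a,b\in[N]$, let $R_{a,b}$ be the matrix indexed by $[N]^\ell$ that replaces one occurrence of $a$ by $b$. Precisely, its $(\sigma,\sigma')$ entry counts the positions $r$ such that $\sigma_r=a$, $\sigma'_r=b$, and $\sigma,\sigma'$ agree elsewhere. Then $R_{a,b}^\top=R_{b,a}$. For $w=(z^i)^{\otimes\ell}$ we have

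$$w^\top R_{a,b}\,w=\ell N^{\ell-1}z^i(a)z^i(b)=N^\ell p\,z^i(a)z^i(b). \tag{4}$$

The sum of row $\sigma$ is the number $\mu_a(\sigma)$ of occurrences of $a$ in $\sigma$. For uniformly random $\sigma$,

$$\mathbb E[\mu_a\mu_{a'}]=\frac{\ell(\ell-1)}{N^2}+\frac\ell N\mathbf 1[a=a']\ \le\ p^2+p\,\mathbf 1[a=a']. \tag{5}$$

Split $U$ into sets $J,J'$ of sizes $\lfloor u/2\rfloor$ and $\lceil u/2\rceil$. With one tensor factor for each $i\in U$, set

$$v=\bigotimes_{i\in U}(z^i)^{\otimes\ell},\qquad Y_t=\sum_{s\in G_t}g_s\bigotimes_{i\in J}R_{e_s(i),e_t(i)}\otimes\bigotimes_{i\in J'}R_{e_t(i),e_s(i)},$$

and $A_t=(Y_t+Y_t^\top)/2$. Empty tensor products equal $1$. The identity for $v^\top A_tv$ follows from (4).

In the row indexed by $(\sigma_i)_{i\in U}$, the absolute values of the entries of $Y_t$ sum to at most

$$\prod_{i\in J'}\mu_{e_t(i)}(\sigma_i)\ \sum_{s\in G_t}\ \prod_{i\in J}\mu_{e_s(i)}(\sigma_i).$$

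Square this and average over the independent $\sigma_i$. By (5) and Lemma 7,

$$\begin{aligned}
\frac{\kappa(Y_t)}{d}&\le(2p)^{|J'|}\sum_{s,s'\in G_t}\ \prod_{i\in J}\big(p^2+p\,\mathbf 1[e_s(i)=e_{s'}(i)]\big)\\
&\le2^{|J'|}p^u\sum_{I\subseteq J}p^{|J|-|I|}\,b_j\,b_{j+|I|}.
\end{aligned}$$

Since $|J|\ge(k-j-1)/2$ and $j\ge1$, we have $|J|+j-k/2\ge0$. Therefore

$$p^{|J|-|I|}b_{j+|I|}\le2\delta^{-2}\max\{p^{|J|-|I|},\,p^{|J|+j-k/2}\}\le2\delta^{-2}.$$

Summing over $I$ gives $\kappa(Y_t)\le2^{u+1}\delta^{-2}b_j\,d\,p^u\le K$.

The transpose has the same form with $J$ and $J'$ exchanged, and $|J'|\ge|J|$, so $\kappa(Y_t^\top)\le K$ as well. Convexity of $\kappa$ completes the proof. ∎

*Proof of Theorem 5.* Keep one copy of Matrix-Step for each of the $2^{k-1}$ types. For type $Q$, put

$$\lambda=k\ell\ln N\ge\ln d,\qquad\eta=\sqrt{d\lambda/(TK)},\qquad\beta=\delta b_j .$$

In a round of this type, give $A_t$ to its copy, output $x_t=\alpha_t/(\beta\,d\,p^u)$, and pass on the gain $g_t$. All sums over $t$ below range over rounds of type $Q$. By Lemmas 6 and 8,

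$$\sum_tg_t\big(H_t(z)-\beta x_t\big)\ \le\ \frac{5\sqrt{d\lambda TK}}{2\,d\,p^u}=:\rho. \tag{6}$$

For a group $G$, let $S_G=\sum_{t\in G}g_tz_U(e_t)$. The sign $z_Q(e_t)$ is constant on $G$, so

$$\sum_{t\in G}g_tz(e_t)\le|S_G|\le\frac\beta2+\frac{S_G^2}{2\beta}=\frac\beta2+\frac1{2\beta}\sum_{t\in G}g_t^2+\frac1\beta\sum_{t\in G}g_tH_t(z).$$

Sum over groups, and apply Lemma 7 and (6):

$$\sum_tg_t\,(z(e_t)-x_t)\le\frac{\beta T}{b_j}+\frac T{2\beta}+\frac\rho\beta .$$

The first term is $\delta T$. The second is at most $\delta T/2$, since $b_j\ge\delta^{-2}$.

For the third, use $b_jp^u\ge\delta^{-2}p^{k/2}$ and $\lambda p^{-k/2}=kNp^{1-k/2}\ln N\le k\delta^4T/3$. These give

$$\Big(\frac\rho\beta\Big)^2=\frac{25}4\cdot\frac{2^k\lambda T}{\delta^4\,b_jp^u}\le\frac{25}{12}\,k\,2^k\delta^2T^2 .$$

As $k\le2^{k-1}$, the third term is at most $1.03\cdot2^k\delta T$. Each type thus contributes at most $0.75\cdot2^{k+1}\delta T$. Summing over types gives the regret bound, with a constant factor to spare.

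The dimensions, the number of rounds, and the number of increments in Lemma 6 are all polynomial in $N^{k\ell}$ and $1/\delta$. So are the norms of $X$, $\Lambda$ and $W$. Computing the matrix functions to inverse-polynomial accuracy therefore perturbs the inequalities above by a total that the spare factor absorbs. ∎

## 4 Efficient Learning and Filtering

We now apply product prediction to every class in which an informed answer depends on only a few parameters of the model.

**Definition 9.** *A learning problem is* $k$-local *with $N$ parameters over a finite set $\Sigma$ if models are vectors $h\in\Sigma^N$ and the following holds. Before answering in round $t$, the learner is able to compute a tuple $e_t\in[N]^k$ and a table $\Psi_t:\Sigma^k\to\{0,1,?\}$ such that*

$$\psi_t(h)=\Psi_t\big(h_{e_t(1)},\dots,h_{e_t(k)}\big)$$

*for every $h$ that is consistent with the run so far.*

Indices may repeat, so an answer that depends on fewer than $k$ parameters is also covered.

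```
PROCEDURE Local-SLAF
Let θ = ε/4 and δ = θ²/(4|Σ|)^k. Keep a product predictor for each
w in Σ^k, and restart all of them every T rounds (T as in Theorem 5).
In each round, given the tuple e and the table Ψ:
1. Give e to every predictor. Let x[w] be the output of predictor w.
2. For y = 0, 1, let score(y) be the sum of x[w] over w with Ψ(w) = y.
3. Answer some y with score(y) ≥ θ. If there is none, answer ?.
4. Observe the true value y*, and assign gains:
   (a) After a false claim y, give −1 to each w with Ψ(w) = y.
   (b) After the answer ?, give θ to each w with Ψ(w) = y*.
   (c) All other gains are 0.
```
**Figure 2.** Learning and filtering with nondeterministic actions.

**Theorem 10.** *Consider a $k$-local problem with $k,N\ge2$, and let $1\le\ell\le N$. Local-SLAF has learning time*

$$O\!\left((4|\Sigma|)^{4k}\,\varepsilon^{-8}\,N(N/\ell)^{k/2-1}\ln N\right)$$

*at rate $\varepsilon$. Given $e_t$ and $\Psi_t$, it uses time and space $(N^{k\ell}|\Sigma|^k/\varepsilon)^{O(1)}$ per round, independently of $t$.*

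*Proof.* Let $h$ be consistent with the run. For predictor $w$, compare with the vectors $z_w^i(a)=\mathbf 1[h_a=w_i]$. Exactly one $w$ has $z_w(e_t)=1$, and the others have $z_w(e_t)=0$. Thus

$$\sum_{w:\Psi_t(w)=y}z_w(e_t)=\mathbf 1[\psi_t(h)=y].$$

Add the regret inequalities of all predictors over one period between restarts, and consider the contribution of each round.

* If the learner falsely claims $y$, then $\psi_t(h)\ne y$. The round contributes $\mathrm{score}(y)\ge\theta$.
* If it answers $?$, the round contributes $\theta\big(\mathbf 1[\psi_t(h)=y_t]-\mathrm{score}(y_t)\big)$. This is at least $\theta-\theta^2$ for a missed deduction, and at least $-\theta^2$ otherwise.
* Every other round contributes $0$.

If the period contains $E$ errors, Theorem 5 gives

$$\theta E-\theta^2T\le|\Sigma|^k4^k\delta T=\theta^2T .$$

So $E\le\varepsilon T/2$, and this also holds for an unfinished period. The first $T'\ge T$ rounds meet at most $2T'/T$ periods, and so contain at most $\varepsilon T'$ errors. ∎

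### 4.1 Actions That Affect Fluents Independently

In $\mathcal N(m,k)$ the parameters are the effects of the $m$ actions, and $|\Sigma|=9$. The informed answer is determined by the last observed value and the effects of the actions executed since then. So the problem is $k$-local.

**Corollary 11.** *Fix $k\ge2$. For every $1\le\ell\le m$, the problem $\mathcal N(m,k)$ has a deterministic learner with learning time*

$$O\!\left(\varepsilon^{-8}\,m(m/\ell)^{k/2-1}\log m\right)$$

*and time and space $(m^\ell/\varepsilon)^{O(1)}$ per round. In particular, polynomial time suffices for learning time $O(\varepsilon^{-8}m^{k/2}\log m)$.*

For comparison, recording the outcomes of every action sequence of length at most $k$ gives learning time $O(m^k/\varepsilon)$.

### 4.2 Conditional Effects

Suppose that there are $n$ fluents and $m$ always-executable actions. For each action $a$ and fluent $f$, a known set of at most $c$ fluents determines the nonempty set of values that $f$ can take after $a$. The rule giving this set is unknown, and outcomes for different fluents can be combined freely.

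The initial state is observed. Each round executes at most $r$ actions, asks about one fluent, and then reveals the whole state.

**Corollary 12.** *Fix $c$ and $r$, and let $k=\max\{2,\ 1+c+\dots+c^{r-1}\}$. Theorem 10 applies to these domains with $N=nm$ and $|\Sigma|\le3^{2^c}$. In particular, polynomial time suffices for learning time $O(\varepsilon^{-8}(nm)^{k/2}\log(nm))$.*

*Proof.* Take one parameter for the rule of each pair $(a,f)$. Tracing the known dependencies back from the question to the last observed state encounters at most $k$ applications of rules. Every choice of outcomes for these applications extends to a full trajectory. Hence their rules and the last observed state determine the informed answer. ∎

### 4.3 Probabilistic Effects

Now let each action $a$ act on one fluent through an unknown $2\times2$ stochastic matrix $P_a$. The fluent is again observed at least once every $k$ actions. Let $q_t(P)$ be the probability that it is true at the end of round $t$, given its last observed value and the actions of the round.

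**Corollary 13.** *Fix $k\ge2$ and let $1\le\ell\le m$. A deterministic algorithm with time and space $(m^\ell/\varepsilon)^{O(1)}$ per round outputs forecasts $\hat q_t\in[0,1]$ such that, on every run and for every $P$,*

$$\sum_{t\le T'}(y_t-\hat q_t)^2\le\sum_{t\le T'}(y_t-q_t(P))^2+\varepsilon T'$$

*for all $T'\ge T$, where $T=O(\varepsilon^{-4}m(m/\ell)^{k/2-1}\log m)$.*

*Proof.* Pad every round to length $k$ with an extra action whose matrix is the identity. Keep a product predictor for each of the $2^k$ paths $(s_0,\dots,s_k)\in\{0,1\}^{k+1}$ with $s_k=1$. Compare it with the vectors $z^i(a)=P_a(s_{i-1},s_i)$.

Call a path *active* if $s_0$ is the last observed value. Then $q_t(P)$ is the sum of the products for the active paths. Let $\xi_t$ be the sum of their predictors' outputs, and let $\hat q_t$ be the point of $[0,1]$ nearest to $\xi_t$. Give the gain $g_t=y_t-\hat q_t$ to active paths and $0$ to the others.

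We have $g_t(\xi_t-\hat q_t)\le0$, and therefore

$$(y_t-\hat q_t)^2-(y_t-q_t(P))^2\le2g_t(q_t(P)-\hat q_t)\le2g_t(q_t(P)-\xi_t).$$

By Theorem 5, the sum over one period is at most $2\cdot8^k\delta T$. Take $\delta=\varepsilon/(4\cdot8^k)$ and restart as in Theorem 10. ∎

### 4.4 Optimality of the Exponent

A random $k$-SAT formula consists of independent clauses, each on $k$ distinct uniformly chosen variables with uniform signs. An algorithm *refutes* such formulae if it meets two conditions:

* it outputs "random" with probability at least $3/4$ on a random formula;
* it outputs "satisfiable" with probability at least $3/4$ on every satisfiable formula.

**Theorem 14.** *Let $k\ge3$ and $\varepsilon=2^{-k-5}$. Suppose that a possibly randomized learner for $\mathcal N(2n,k)$ has learning time $T_0$ at rate $\varepsilon$. Then, for every $T\ge\max\{T_0,\varepsilon^{-2}\}$, random $k$-SAT with $n$ variables and $T$ clauses can be refuted by running the learner for $T$ rounds, with polynomial overhead.*

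*Proof.* Take one action for each literal. In round $t$, toss a fair coin.

* On heads, execute the literals of the $t$-th input clause, and report that $f$ has flipped.
* On tails, execute the literals of a fresh random clause, and report that $f$ is unchanged.

Let $C_t=1$ if the learner predicts the unchanged value, and $C_t=0$ otherwise. Put

$$Z=\sum_{\text{tails}}C_t-\sum_{\text{heads}}C_t .$$

Output "satisfiable" if $Z\ge4\varepsilon T$, and "random" otherwise. The run is always consistent with the model in which every action releases $f$, so it is a legal input to the learner.

If the formula is random, the coin of round $t$ is independent of everything that the learner sees before answering. The partial sums of $Z$ then form a martingale with increments in $[-1,1]$. Azuma's inequality gives $\Pr[Z\ge4\varepsilon T]\le e^{-8\varepsilon^2T}\le e^{-8}$.

Suppose instead that some assignment satisfies the formula. Let its true literals release $f$ and its false literals keep $f$. Every input clause contains a releasing action, so the run is consistent with this model.

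Let $V$ count the rounds in which the coin shows tails and all literals of the fresh clause are false. In these rounds the informed agent knows that $f$ is unchanged, so $C_t=0$ is an error. On heads, $C_t=1$ is an error. If there are $E$ errors in all, it follows that $Z\ge V-E$.

The variable $V$ is binomial with mean $2^{-k-1}T=16\varepsilon T$. By Hoeffding's inequality, $V\ge12\varepsilon T$ with probability at least $1-e^{-32}$. By Markov's inequality, $E\le8\varepsilon T$ with probability at least $7/8$. So $Z\ge4\varepsilon T$ with probability greater than $3/4$. ∎

The following is the quantitative form of Feige's hypothesis [11]. Up to logarithmic factors, its exponent is attained by known refutation algorithms [24] and is optimal for the sum-of-squares hierarchy [20].

**Hypothesis 15.** *For fixed $k\ge3$, $0\le\gamma<1$ and $\zeta>0$, no algorithm with running time $n^{O(n^\gamma)}$ refutes random $k$-SAT with $n^{1+(1-\gamma)(k/2-1)-\zeta}$ clauses.*

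**Corollary 16.** *Assume Hypothesis 15. Fix $k\ge3$, $0\le\gamma<1$ and $\varepsilon\le2^{-k-5}$. Among learners for $\mathcal N(m,k)$ that use time $m^{O(m^\gamma)}$ per round, the infimum of the exponents $x$ for which learning time $O(m^x)$ is attainable is*

$$1+(1-\gamma)(k/2-1).$$

*If the gaps between observations are unrestricted, no polynomial-time learner has learning time polynomial in $m$ and $1/\varepsilon$.*

*Proof.* For the upper bound, take $\ell=\lceil m^\gamma\rceil$ in Corollary 11. A smaller exponent would contradict Hypothesis 15, by Theorem 14. For the last statement, a polynomial bound has a fixed exponent in $m$. Choose $k\ge3$ larger than twice that exponent, and apply the first statement with $\gamma=0$. ∎

## 5 Conclusions

An agent can never confirm that an action is deterministic, yet it can learn to draw nearly all the conclusions that the true model allows while making few false claims. For a fluent that evolves independently under $m$ actions, the experience needed is linear in $m$. When the fluent is observed every $k$ actions, polynomial time suffices with about $m^{k/2}$ observations, and additional computation reduces this number along an explicit curve. For fixed $k\ge3$ and small constant error rates, that curve has the optimal exponents under Hypothesis 15.

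These results have limits. The computational lower bound is conditional, and we have not matched the dependence on $\varepsilon$ for efficient learners. The efficient learner needs local informed answers, which excludes general correlated outcomes and unknown dependencies between fluents. It also produces answers about the state and does not output a domain description. Whether an explicit description with the same guarantee can be found at the same cost remains open.
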